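# A Short Proof of Yao's Bounds for Online Learning Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*— Yao's exponential probabilistic upper bound for regularized online least squares, and its version for linear stochastic approximation in Hilbert spaces, are proved by one induction on the expected hyperbolic cosine of the error. The proof needs no martingale decomposition, no quoted martingale inequality and no estimates of sums of products. It covers all step size exponents $\theta\in[0,1)$, and improves both the constant and the power of the regularization parameter. Yao's two further bounds, for the averaging process, are recovered for $\theta\le 2/3$ and $\theta=0$ respectively. An example shows that they are false outside these ranges.

*Index Terms*— Online learning, stochastic approximation, exponential inequality, averaging process, reproducing kernel Hilbert space.

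## I. INTRODUCTION

An online learning algorithm revises its hypothesis after each example. Suppose that the examples $z_t=(x_t,y_t)$ are independent with law $\rho$ on $\mathscr X\times\mathbb R$, and that the hypotheses lie in a reproducing kernel Hilbert space $\mathscr H_K$. Given $\lambda>0$, the target is the minimizer $f_\lambda^*$ of

$$\int (f(x)-y)^2\,d\rho+\lambda\|f\|_K^2 .\tag{1}$$

Smale and Yao [2] approximate it by

$$f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad f_1=0,\tag{2}$$

with $\gamma_t$ proportional to $t^{-\theta}$. The main theorem of Yao [1, Theorem A] bounds $\|f_t-f_\lambda^*\|_K$, with confidence $1-\delta$, by a rapidly decaying initial error plus

$$O\big(\lambda^{-1-\frac1{2(1-\theta)}}\,t^{-\theta/2}\log^{1/2}(2/\delta)\big),\qquad \theta\in[0,1).$$

The proof in [1] expands the error into a sum of operator products and applies Pinelis's martingale inequality [3]. It then estimates the resulting sums by gamma integrals. Tarrès and Yao [4] use similar expansions when $\lambda$ varies with time.

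Later work has other ways to obtain such tails. Recursions for exponential moments of the squared error are used in [5], [6], and with a smoothed norm in [7]. There one has to control the admissible range of the exponent and then solve the recursion. A moment generating function averaged over the sphere of $\mathbb R^n$ is used for contracting systems in [8]. Chandak's recent elementary treatment [9], for steps of order $1/t$ in finite dimension, combines auxiliary iterates, the Azuma–Hoeffding inequality and a union bound over coordinates.

The proof given here rests on one observation. Let $\alpha$ be the inverse condition number and let $T=\alpha^{-1/(1-\theta)}$. Up to time $T$, the desired bound holds because the iterates stay in a fixed ball. From time $T$ on, the mean update contracts by the factor $1-1/t$ or better, and this carries the bound from $t$ to $t+1$. The recursion therefore never has to be unrolled, and the error does not have to be split.

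The ingredients have earlier sources. The hyperbolic cosine of the norm, and one-step inequalities for it, come from Pinelis [3]; see also Kallenberg and Sztencel [10]. Verifying a rate by induction goes back to Chung [11]. Bounds on the iterates occur in [1], and a time of order $T$ appears as a shift of the step sizes in [7], [12]. For the averaging process of Ruppert and Polyak (see [13]), we use the reversed martingale of [1, Section VI], written recursively and started at time $T$.

Section II states the results, and Section III reduces them to a problem in Hilbert spaces. Section IV proves the one-step inequality, and Section V proves the general theorems. Section VI gives the bounds that use the variance, Section VII concludes, and the appendix contains the counterexample. **Yao's main theorem needs only Proposition 3.3, Lemma 4.1, the induction in Section V-A and the substitution that opens Section III-A.**

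## II. MAIN RESULTS

Let $K$ be a Mercer kernel on a compact set $\mathscr X\subset\mathbb R^n$. Write $K_x=K(x,\cdot)$, so that $f(x)=\langle f,K_x\rangle_K$, and let $C_K=\max_x\sqrt{K(x,x)}$. Assume that $|y|\le M_\rho$ almost surely. Fix $0<\lambda\le\lambda_0$, $\theta\in[0,1)$ and $\delta\in(0,1)$, and put

$$\gamma_t=\frac{t^{-\theta}}{C_K^2+\lambda},\qquad \alpha=\frac{\lambda}{C_K^2+\lambda},\qquad p=\frac1{1-\theta},\qquad L=\log\frac2\delta .$$

The constants of [1] involve $D_\theta=1+2^{p-1}(1+\Gamma(p))$. We only use that $D_\theta\ge2$. All references to statements in [1] concern the preprint version.

### A. Upper Bound for the Last Iterate

The initial and sample errors of [1] are

$$\mathscr E_{init}(t)=\|\mathbb Ef_t-f_\lambda^*\|_K,\qquad \mathscr E_{samp}(t)=\|f_t-\mathbb Ef_t\|_K .$$

Their sum bounds $\|f_t-f_\lambda^*\|_K$.

**Theorem A.** *For every $t\in\mathbb N$,*

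$$\mathscr E_{init}(t)\le e^{\alpha p(1-t^{1-\theta})}\|f_\lambda^*\|_K,$$

*and with probability at least $1-\delta$,*

$$\mathscr E_{samp}(t)\le 4C_KM_\rho(\lambda_0+C_K^2)^{p/2}\,\lambda^{-1-p/2}\,t^{-\theta/2}\sqrt L.\tag{3}$$

*The total error $\|f_t-f_\lambda^*\|_K$ also obeys the bound (3) with probability at least $1-\delta$. In both cases the bound can be lowered to*

$$\frac{4C_KM_\rho}{\lambda}\max\{1,\alpha^{1-p/2}\}\,t^{-\theta/2}\sqrt L.\tag{4}$$

*Remark 2.1:* The first sentence is [1, Theorem A], with $4$ in place of $16\sqrt{D_\theta}$. For $\theta>0$, the probabilities $\mathbf{Prob}\{\|f_t-f^*_\lambda\|_K>\varepsilon\}$ are at most $2e^{-c\varepsilon^2t^\theta}$ for some $c>0$. They are summable, so $f_t\to f_\lambda^*$ almost surely.

### B. Averaging Process

Let $\bar f_t=\frac1t\sum_{k=1}^tf_k$ and $\sigma_\lambda^2=\mathbb E\|(f_\lambda^*(x)-y)K_x+\lambda f_\lambda^*\|_K^2$.

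**Theorem B.** *Let $\theta\le2/3$. For every $t\in\mathbb N$, with probability at least $1-\delta$,*

$$\|\bar f_t-f_\lambda^*\|_K\le \frac{16\,C_KM_\rho(\lambda+C_K^2)}{\lambda^2}\sqrt{\frac Lt}.$$

**Theorem B\*.** *Let $\theta=0$. For every $t\in\mathbb N$, each of the following holds with probability at least $1-\delta$:*

$$\|\bar f_t-f_\lambda^*\|_K\le\frac{\|f_\lambda^*\|_K}{\alpha t}+\frac{\sigma_\lambda}{\lambda\sqrt{\delta t}},\tag{5}$$

$$\|\bar f_t-f_\lambda^*\|_K\le\frac{4C_KM_\rho}{\lambda}\sqrt{\frac Lt}.\tag{6}$$

### C. Comparison with Earlier Results

With $C_1=D_\theta(\lambda_0+C_K^2)\|f_\lambda^*\|_K$, Theorems B and B\* of [1] assert, for all $\theta\in[0,1)$, the respective bounds

$$\frac{C_1}{\lambda t}+\frac{2^{3+\theta}D_\theta C_KM_\rho(\lambda_0+C_K^2)}{\lambda^2}\sqrt{\frac Lt},\qquad\quad \frac{C_1}{\lambda t}+\frac{2^\theta D_\theta\sigma_\lambda}{\lambda\sqrt{\delta t}}.\tag{7}$$

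Our theorems imply these for $\theta\le2/3$ and $\theta=0$. The restrictions are necessary: Appendix A disproves the first bound for every $\theta>2/3$ and the second for every $\theta>0$. Theorem 3.2 and Remark 6.1 give replacements valid for all $\theta$.

Inequality (6) has the batch learning rate $\lambda^{-1}t^{-1/2}$ of [14]. For constant steps it answers the question that closes [1]. We claim no priority for this rate, since the abstract of the journal version of [1] announces a bound tight in both $t$ and $\lambda$. We have not seen the full text of that version.

## III. LINEAR STOCHASTIC APPROXIMATION IN HILBERT SPACES

Let $W$ be a real Hilbert space; random vectors are understood to be strongly measurable. Let $A(z)$ be a random self-adjoint operator and $B(z)$ a random vector such that, almost surely,

$$\mu_{\min}I\le A(z)\le\mu_{\max}I,\qquad \|B(z)\|\le\beta,$$

where $\mu_{\min}>0$. Denote their means by $\hat A,\hat B$, and let $w^*=\hat A^{-1}\hat B$. For an i.i.d. sequence $(z_t)$, define

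$$w_{t+1}=w_t-\gamma_t\big(A(z_t)w_t-B(z_t)\big),\qquad w_1=0,\tag{8}$$

where $\gamma_t=a_t/\mu_{\max}$ and $a_t=t^{-\theta}$. Put

$$r_t=w_t-w^*,\qquad\alpha=\frac{\mu_{\min}}{\mu_{\max}},\qquad T=\alpha^{-p},\qquad V=\max\{\alpha^{-1},T^\theta\}\le T.$$

Call $R$ an *invariant radius* if, almost surely, the map

$$F_z(w)=w-\frac{A(z)w-B(z)}{\mu_{\max}}$$

sends the ball $\{\|w\|\le R\}$ into itself. The value $R=\beta/\mu_{\min}$ is always an invariant radius, because on that ball $\|F_z(w)\|\le(1-\alpha)R+\beta/\mu_{\max}=R$. Below, $R$ is any invariant radius. We assume $R>0$, since otherwise all errors vanish.

**Theorem 3.1.** *For every $t\in\mathbb N$, $\|\mathbb Er_t\|\le e^{\alpha p(1-t^{1-\theta})}\|r_1\|$. With probability at least $1-\delta$,*

$$\|r_t\|\le4R\sqrt{V\,t^{-\theta}L}.$$

*The same probabilistic bound holds for $\|r_t-\mathbb Er_t\|$.*

**Theorem 3.2.** *Let $\bar r_t=\frac1t\sum_{k=1}^tr_k$. For every $t\in\mathbb N$, with probability at least $1-\delta$,*

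$$\|\bar r_t\|\le\frac{4(1+p)RT}{t}+\frac{2pR}{\alpha}\sqrt{\frac{2L}t}.\tag{9}$$

*If $\theta\le2/3$, then on the same event*

$$\|\bar r_t\|\le16R\max\{\alpha^{-1},\alpha^{-p/2}\}\sqrt{L/t}.\tag{10}$$

With $R=\beta/\mu_{\min}$, these imply [1, Theorem 3.1] in full and [1, Theorem 3.2] for $\theta\le1/2$. The latter is false for larger $\theta$ (Appendix A).

**Proposition 3.3.** *We have $\|w^*\|\le R$, $\|w_t\|\le R$, and*

$$r_{t+1}=(I-\gamma_t\hat A)r_t+a_t\xi_t,\tag{11}$$

*where $\|\xi_t\|\le2R$ and $\mathbb E[\xi_t\mid z_1,\dots,z_{t-1}]=0$.*

*Proof:* Equation (8) says that $w_{t+1}=(1-a_t)w_t+a_tF_{z_t}(w_t)$, so the iterates stay in the ball by convexity. The mean map $\hat F=\mathbb EF_z$ is a $(1-\alpha)$-contraction of the ball, so its fixed point $w^*$ lies there too. Take $\xi_t=F_{z_t}(w_t)-\hat F(w_t)$. ∎

### A. Proofs of Theorems A and B

*Proof of Theorem A:* Take $W=\mathscr H_K$, $A(z)f=f(x)K_x+\lambda f$ and $B(z)=yK_x$. We may then use $\mu_{\min}=\lambda$, $\mu_{\max}=C_K^2+\lambda$ and $\beta=C_KM_\rho$. Recursion (8) is (2), and $w^*=f_\lambda^*$ because $2(\hat Af-\hat B)$ is the gradient of (1). Theorem 3.1, with $R=C_KM_\rho/\lambda$ and $V\le\alpha^{-p}$, gives everything except (4).

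For (4), it suffices to show that the smaller number

$$R=\sqrt\alpha\,C_KM_\rho/\lambda\tag{12}$$

is an invariant radius. We have $\mu_{\max}F_z(f)=C_K^2f-(f(x)-y)K_x$. Expanding the square and using $K(x,x)\le C_K^2$ gives

$$\mu_{\max}^2\|F_z(f)\|_K^2\le C_K^4\|f\|_K^2+C_K^2\big(y^2-f(x)^2\big).$$

Hence $\|f\|_K\le R$ implies $\|F_z(f)\|_K^2\le(1-\alpha)^2R^2+\alpha R^2\le R^2$. ∎

*Proof of Theorem B:* Substitute (12) in (10). As $p\le3$, the maximum there is at most $\alpha^{-3/2}$. ∎

## IV. A ONE-STEP INEQUALITY

**Lemma 4.1.** *Let $x\in W$, and let $\xi$ be a random vector with $\mathbb E\xi=0$ and $\|\xi\|\le c$. Then*

$$\mathbb E\cosh\|x+\xi\|\le e^{c^2/2}\cosh\|x\|.$$

*Proof:* The function $\varphi(u)=\cosh\sqrt u=\sum_n u^n/(2n)!$ is increasing and convex on $[0,\infty)$. Let $b=\|x\|$ and $U=b^2+c^2+2\langle x,\xi\rangle\ge\|x+\xi\|^2$. The variable $U$ lies in $[(b-c)^2,(b+c)^2]$, and its mean is the midpoint of this interval. Bounding $\varphi$ by its chord gives

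$$\mathbb E\varphi(U)\le\tfrac12\big(\cosh(b-c)+\cosh(b+c)\big)=\cosh b\,\cosh c\le e^{c^2/2}\cosh b.\qquad∎$$

To pass to probabilities, suppose that $\mathbb E\cosh(s\|X\|)\le e^{s^2v}$ for all $s\ge0$, where $v>0$. Markov's inequality gives $\mathbf{Prob}\{\|X\|>\varepsilon\}\le2e^{s^2v-s\varepsilon}$. Taking $\varepsilon=2\sqrt{vL}$ and $s=\varepsilon/(2v)$, we obtain

$$\|X\|\le2\sqrt{vL}\quad\text{with probability at least }1-\delta.\tag{13}$$

## V. PROOFS OF THEOREMS 3.1 AND 3.2

Write $q_t=1-\alpha a_t\ge0$. This number bounds the norms of both $I-\gamma_t\hat A$ and $I-\gamma_tA(z_t)$.

### A. Proof of Theorem 3.1

Rescale $B$ so that $2R=1$. Then $\|r_t\|\le1$ and $\|\xi_t\|\le1$. By (13), it is enough to prove that

$$\mathbb E\cosh(s\|r_t\|)\le e^{s^2Va_t}\qquad\text{for all }s\ge0.\tag{14}$$

If $t\le2T$, then $Va_t\ge T^\theta(2T)^{-\theta}\ge\frac12$, and (14) follows from $\cosh s\le e^{s^2/2}$.

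Since $T\ge1$, it remains to pass from $t$ to $t+1$ when $t\ge T$. For such $t$ we have $\alpha a_t\ge1/t$, so

$$\max\{q_t,\tfrac12\}\le\frac t{t+1}\le\frac{a_{t+1}}{a_t}.\tag{15}$$

Apply Lemma 4.1 to (11), conditionally on $z_1,\dots,z_{t-1}$, and then use (14) with $sq_t$ in place of $s$:

$$\mathbb E\cosh(s\|r_{t+1}\|)\le e^{s^2a_t^2/2}\,\mathbb E\cosh(sq_t\|r_t\|)\le e^{s^2(q_t^2Va_t+a_t^2/2)}.$$

By (15) and $\alpha V\ge1$,

$$q_t^2Va_t+a_t^2/2\le(q_tV+a_t)\,a_{t+1}\le Va_{t+1}.$$

This proves (14).

The sequence $r_t-\mathbb Er_t=w_t-\mathbb Ew_t$ also satisfies (11) and has norm at most $2R$, so the argument applies to it unchanged. Finally, (11) gives $\|\mathbb Er_{t+1}\|\le e^{-\alpha a_t}\|\mathbb Er_t\|$. The bound on $\|\mathbb Er_t\|$ follows, since $\sum_{k<t}a_k\ge\int_1^tx^{-\theta}dx=p(t^{1-\theta}-1)$. ∎

### B. Proof of Theorem 3.2

Let $m=\lceil T\rceil\le2T$. For $t\le m$, (9) follows from $\|\bar r_t\|\le2R$, so assume $t>m$. Put

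$$Y_k=A(z_k)w^*-B(z_k)=\mu_{\max}\big(w^*-F_{z_k}(w^*)\big).$$

Then $\mathbb EY_k=0$, $\|Y_k\|\le2R\mu_{\max}$, and $r_{k+1}=(I-\gamma_kA(z_k))r_k-\gamma_kY_k$. Define

$$H_{t+1}=0,\qquad H_k=I+H_{k+1}\big(I-\gamma_kA(z_k)\big),\qquad\eta_k=\gamma_kH_{k+1}Y_k.$$

These definitions give $r_k=H_kr_k-H_{k+1}r_{k+1}-\eta_k$. Summing over $m<k\le t$ yields

$$t\bar r_t=\sum_{k=1}^mr_k+H_{m+1}r_{m+1}-S,\qquad S=\sum_{k=m+1}^t\eta_k.\tag{16}$$

We claim that $\|H_{k+1}\|\le pk^\theta/\alpha$ for $m\le k\le t$. This is clear for $k=t$. If it holds for some $k>m$, then

$$\|H_k\|\le1+q_k\frac{pk^\theta}\alpha=\frac p\alpha(k^\theta-\theta\alpha)\le\frac p\alpha(k-1)^\theta,$$

because $k^\theta-(k-1)^\theta\le\theta T^{\theta-1}=\theta\alpha$. This proves the claim.

As $m^\theta/\alpha\le m$, the first two terms of (16) have total norm at most $2R(1+p)m\le4(1+p)RT$. Moreover,

$$\|\eta_k\|\le p\|Y_k\|/\mu_{\min}\le2pR/\alpha.\tag{17}$$

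Given $z_{k+1},\dots,z_t$, the operator $H_{k+1}$ and the vectors $\eta_{k+1},\dots,\eta_t$ are fixed, and $\eta_k$ has mean zero. Adding the terms of $S$ in decreasing order of $k$, and using Lemma 4.1 each time, gives

$$\mathbb E\cosh(s\|S\|)\le e^{2ts^2p^2R^2/\alpha^2}.$$

Now (13) yields (9).

For (10), combine (9) with $\|\bar r_t\|\le2R$, using

$$\min\{u,v+w\}\le\sqrt{uv}+w\qquad(u,v,w\ge0).\tag{18}$$

Since $p\le3$ and $L\ge\log2$, we get

$$\|\bar r_t\|\le R\sqrt{\frac{32T}t}+\frac{6R}\alpha\sqrt{\frac{2L}t}\le R\Big(7\sqrt T+\frac9\alpha\Big)\sqrt{\frac Lt}.\qquad∎$$

## VI. VARIANCE BOUNDS AND PROOF OF THEOREM B\*

Let $\sigma^2=\mathbb E\|Y_k\|^2$. In the kernel case, $\sigma=\sigma_\lambda$.

*Proof of (5):* When $\theta=0$, the inequality $\|H_k\|\le1+(1-\alpha)\|H_{k+1}\|$ gives $\|H_k\|\le1/\alpha$ for all $k$. So (16) and (17) hold with $m=0$, and

$$\|\bar r_t\|\le\frac{\|w^*\|}{\alpha t}+\frac{\|S\|}t.\tag{19}$$

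The conditional centering makes the $\eta_k$ orthogonal in $L^2$. Hence $\mathbb E\|S\|^2\le t\sigma^2/\mu_{\min}^2$, and Markov's inequality finishes the proof. ∎

*Remark 6.1:* For any $\theta$, the same computation with $m=\lceil T\rceil$ shows that the last term of (9) may be replaced by $p\sigma/(\mu_{\min}\sqrt{\delta t})$.

The supplementary bound (6) is the only place where we quote a martingale inequality. It is the Bernstein form of [3, Theorem 3.4].

**Lemma 6.2 (Pinelis).** *Let $(d_k)$ be a finite martingale difference sequence in a separable Hilbert space. Suppose that, almost surely, $\|d_k\|\le c$ and $\sum_k\mathbb E[\|d_k\|^2\mid\mathcal F_{k-1}]\le v$. Then $\|\sum_kd_k\|\le\frac23cL+\sqrt{2vL}$ with probability at least $1-\delta$.*

*Proof of (6):* The vector $Y_k$ is $(f_\lambda^*(x_k)-y_k)K_{x_k}$ minus its mean. Comparing $f_\lambda^*$ with $0$ in (1) therefore gives

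$$\sigma_\lambda^2\le C_K^2\,\mathbb E(f_\lambda^*(x)-y)^2\le C_K^2M_\rho^2.$$

Take $R$ from (12). By (17), Lemma 6.2 applies to $\eta_t,\dots,\eta_1$ with $c=2R/\alpha$ and $v=t(C_KM_\rho/\lambda)^2$. Since $1+\frac43L\le3L$, inequality (19) gives, with probability at least $1-\delta$,

$$\|\bar r_t\|\le\frac{3RL}{\alpha t}+\frac{C_KM_\rho}\lambda\sqrt{\frac{2L}t}.$$

By (18) with $u=2R$, the first term can be replaced by $(C_KM_\rho/\lambda)\sqrt{6L/t}$. Finally, $\sqrt6+\sqrt2<4$. ∎

## VII. CONCLUSION AND OPEN PROBLEMS

Yao's bound for the last iterate follows from an invariant ball, a chord inequality and one induction. The time $T=\alpha^{-1/(1-\theta)}$ at which that induction starts also governs the averaging process, whose initial error involves $T/t$ in place of $1/(\alpha t)$.

For $\theta\ge1/2$, the power of $\lambda$ in (4) is the best possible for the total error (Appendix A). For $\theta<1/2$ we do not claim this. It would be interesting to find an equally short induction that uses the variance of the noise in that range.

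## APPENDIX A: THE RANGE OF VALIDITY OF THE AVERAGING BOUNDS

Let $\mathscr X=[0,1]$, $K(x,x')=xx'$ and $\lambda\le\lambda_0=1$. Let $\rho$ be the point mass at $(\sqrt\lambda,1)$, so that $C_K=M_\rho=1$. The measure may depend on $\lambda$, because the bounds (7) are asserted for every $\rho$ with explicit constants.

Identify the function $x\mapsto wx$ with $w\in\mathbb R$. Then

$$A=2\lambda,\qquad B=\sqrt\lambda,\qquad w^*=\frac1{2\sqrt\lambda},\qquad\sigma_\lambda=0.$$

For small $\lambda$, take $t=\lfloor(4p\lambda)^{-p}\rfloor$. For every $k\le t$,

$$\frac{w^*-w_k}{w^*}=\prod_{i<k}(1-2\lambda\gamma_i)\ge1-2\lambda\sum_{i<k}i^{-\theta}\ge1-2\lambda p\,t^{1-\theta}\ge\frac12 .$$

Thus both $|r_t|$ and $|\bar r_t|$ are at least $w^*/2$, with probability one. Fix $\delta$ and let $\lambda\to0$. A claimed bound is false if its ratio to $w^*$ tends to zero.

| Bound in [1] | Ratio to $w^*$ | False for |
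|---|---|---|
| Theorem B | $O(\lambda^{p-1}+\lambda^{(p-3)/2})$ | $\theta>2/3$ |
| Theorem B\* | $O(\lambda^{p-1})$ | $\theta>0$ |
| Theorem 3.2, with $\beta=\sqrt\lambda$, $\mu_{\min}=\lambda$, $\mu_{\max}=1+\lambda$ | $O(\lambda^{p-1}+\lambda^{(p-2)/2})$ | $\theta>1/2$ |
| Conjectured rate $\lambda^{-1}\sqrt{L/t}$, uniformly in $\rho$ | $O(\lambda^{(p-1)/2})$ | $\theta>0$ |

The example is deterministic, so it also disproves $\|\mathbb E\bar f_t-f_\lambda^*\|_K\le C_1/(\lambda t)$ for $\theta>0$. This is why Theorem B is stated for the total error. For $\theta\ge1/2$, the bound (4) is of order $w^*$ in the example, so its power of $\lambda$ cannot be improved.

The gap in [1] is in Lemma A.3-2. It applies the upper bound of Lemma A.2 at the point $(\alpha p)^pk$, which can be smaller than $1$, whereas that bound is proved only for arguments at least $1$. Theorem A of [1] does not depend on this step.
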